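\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{T}{Theorem}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The first returning speed of a network]{The first returning speed of a network of repair shops with general repair times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 AMS Classification: 60K25, 60J25, 60F10}

\begin{abstract}
Let $\{X_t\}$ be the queue length process of a generalized Jackson network: $d$ single-server repair shops with renewal batch arrivals, i.i.d.\ repair times and Markovian routing. Let $\tau_N$ be the first time at which at most $N$ machines are left, and let $R_1$ be the supremum of those $\rho$ for which $\E\rho^{\tau_N}$ is finite from every initial state when $N$ is large. We determine $R_1$, for every $d$, from one explicit convex function of $d$ variables. The distributions are arbitrary, apart from a non-degeneracy condition and finite mean repair and interarrival times. For $1<\rho<R_1$ we also find the exponential order of $\E\rho^{\tau_N}$ in the initial queue lengths. For two shops, and for any number of shops in series, $\log R_1$ is an explicit max-min. In general it is not the value of the slowest shop: exchanging two shops in series can change it by an arbitrarily large factor. It is the value of the slowest shop when the repair times are exponential and the batches, of any law, arrive in Poisson streams.
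\end{abstract}
\maketitle

\section{Introduction}

Let $X=\{X_t:t\ge 0\}$ be the process on $\mathbb Z_+^d$ which counts the broken machines in $d$ repair shops. Each shop has one repairman, who works whenever the shop is not empty. The repair times at shop $i$ are distributed as $S_i$. A machine finished at shop $i$ goes to shop $j$ with probability $p_{ij}$ and leaves with probability $p_{i0}=1-\sum_{j=1}^dp_{ij}$. The matrix $P=(p_{ij})_{1\le i,j\le d}$ satisfies $P^n\to0$. Machines come from $m$ sources. Source $k$ sends batches at the epochs of a renewal process with gaps distributed as $T_k$. A batch is distributed as a vector $\xi_k\in\mathbb Z_+^d$, whose $j$th coordinate joins shop $j$. All repair times, gaps, batches and routing choices are independent, and $S_i,T_k$ are strictly positive with finite means. This is a generalized Jackson network with batch arrivals.

Let $r_k(t)$ be the time to the next epoch of source $k$. Let $s_i(t)$ be the remaining length of the repair in progress at shop $i$, or the length of its next repair if the shop is empty. Simultaneous events are carried out together and paths are right continuous. Then $Z_t=(X_t,r(t),s(t))$ is a Markov process. Put
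\begin{gather*}
\tau_N=\inf\{t\ge0:|X_t|\le N\},\\
R_1=\sup\{\rho\ge1:\text{ for some }N,\ \E_z\rho^{\tau_N}<\infty\text{ for all states }z\},
\end{gather*}
where $1^\infty=1$. Letting $N$ grow removes the influence of the states with few machines. For a stable Markovian network, $1/R_1$ is the essential spectral radius of \cite{I,IT}.

Take $d=m=1$, $p_{10}=1$, $S_1=T_1=1$ and $\PP(\xi_1=n)=a_n$. At integer times we get the repair shop chain, with transition probabilities $a_{j-(i-1)^+}$. Zhang, Zhao and Wang \cite{ZZW} expressed the returning speed of this chain through $\{a_n\}$. In the positive recurrent case their Theorem 5.1 gives
\begin{equation}\label{eq:ZZW}
R_1=\sup_{x\ge1}\frac{x}{\sum_na_nx^n}.
\end{equation}
Their proof uses a scalar equation for the generating function of the return time, and no such equation is available for several shops. What takes the place of \eqref{eq:ZZW} in a network? Does a network return as fast as its slowest shop? How does $\E_z\rho^{\tau_N}$ depend on the initial backlog?

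We answer these questions for every $d$, assuming only a non-degeneracy condition (A), which for the repair shop chain reads $a_0+a_1<1$. The general answer is Theorem \ref{t:main}. Here is a special case. Suppose that machines arrive one at a time with gaps $T$ and visit the shops in the order $1,\dots,d$. Define $\alpha(y)$ by $\E e^{-\alpha(y)T}=e^{-y}$, and put
\begin{equation}\label{eq:h}
h_i(y)=\max\{\eta\ge0:\E e^{\eta S_i}\le e^y\},\qquad y\ge0.
\end{equation}
Then, under (A),
\begin{equation}\label{eq:line}
\log R_1=\max_{y_1\ge y_2\ge\dots\ge y_d\ge0}\ \min_{1\le i\le d}\,[h_i(y_i)-\alpha(y_i)].
\end{equation}
Without the ordering of the $y_i$, the right side would be the value of the slowest shop. The ordering reflects a different way of staying busy: an irregular shop piles up a backlog, which a regular but heavily loaded shop downstream needs a long time to clear. We do not determine the radius of convergence for a fixed $N$, nor the moments at $\rho=R_1$ itself.

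The general theorem and its relation to earlier work are in \S2. Shops in series and networks of two shops are treated in \S3, where we show that the slowest shop can give the wrong order of magnitude. In \S4 we show that it gives the right value for exponential repair times and Poisson streams of arbitrary batches.

Throughout, $z=(x,r,s)$ is the initial state. We write $|x|=\sum_i|x_i|$, $\|x\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\one=(1,\dots,1)$. Inequalities between vectors are coordinatewise. For $u\in\mathbb R^d$ we set $u_0=0$. The supremum of an empty set of positive numbers is $0$.

\section{General results for networks}

For the classical Jackson network, with Poisson single arrivals and exponential repair times, stability implies $R_1>1$ by the Lyapunov functions of \cite{FMMS}. Exponential bounds for generalized networks are given in \cite{GZ}. The exact rate was studied in \cite{MS} for walks with bounded jumps in dimensions one and two. In \cite{I}, under large deviation hypotheses, it is written as an infimum of the action over all closed paths which avoid the origin, and this problem is solved for the classical network with two shops. In \cite{IT} bounds are obtained for classical networks of any size, and they are shown to agree for special routing matrices. In \cite{DW} the relaxation time of classical shops in series is shown to be that of the slowest one. For generalized networks, \cite{M,Pu} study a different exponent, that of the tail of the stationary law. We know of no earlier determination of $R_1$ for networks of several shops with general repair times.

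For $u\in[0,\infty)^d$ let
\[
\phi_i(u)=\sum_{j=0}^dp_{ij}e^{u_j-u_i},\qquad
\cU=\{u\in[0,\infty)^d:\phi_i(u)\le1\text{ for }1\le i\le d\}.
\]
Define $\alpha_k(u)\ge0$ by $\E e^{u\cdot\xi_k}\,\E e^{-\alpha_k(u)T_k}=1$, with $\alpha_k(u)=\infty$ if $\E e^{u\cdot\xi_k}=\infty$. For $u\in\cU$, with $h_i$ as in \eqref{eq:h}, put
\[
\eta_i(u)=h_i(-\log\phi_i(u)),\qquad
\Lambda(u)=\sum_{k=1}^m\alpha_k(u)-\sum_{i=1}^d\eta_i(u).
\]
This is the usual cumulant function of the network in which no shop is ever idle; compare \cite{M}.

Let $G=\sum_{n\ge0}P^n$. Then $Q_{ji}=G_{ji}/G_{ii}$ is the probability that a machine starting at $j$ ever visits $i$, so that $Q_{ii}=1$ and $Q_{ji}Q_{il}\le Q_{jl}$. Following \cite{IT}, for $y\ge0$ let $v^i(y)$ be the vector with coordinates
\[
v^i_j(y)=\log\bigl(1+(e^y-1)Q_{ji}\bigr).
\]
At this vector $\phi_j=1$ for $j\ne i$, and $\phi_i=1-(1-e^{-y})/G_{ii}$. Put
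\[
\Lambda_i(y)=\Lambda(v^i(y)),\qquad \kappa_i=\sup_{y\ge0}\,[-\Lambda_i(y)].
\]
Thus $\Lambda_i$ is the function $\Lambda$ of the one-shop network in which all repairs outside shop $i$ take no time. By the theorem below, $\kappa_i$ is the value of $\log R_1$ for that network. We call $\min_i\kappa_i$ the value of the slowest shop. From now on we assume:

\medskip
\noindent\textbf{(A)} \emph{For every $i$ there is $y>0$ with $\Lambda_i(y)>0$.}
\medskip

\noindent
This holds, for example, if every shop receives machines and either all the $S_i$ are unbounded or all the sources are Poisson. Indeed $\eta_i(v^i(y))\le h_i(y)\le y/\E S_i$, and $h_i(y)=o(y)$ as $y\to\infty$ if $S_i$ is unbounded. On the other side, $\sum_k\alpha_k(v^i(y))$ grows at least linearly by Jensen's inequality, and at least exponentially for Poisson sources.

For $c>0$ let $B_c$ be the connected component of $0$ in $\{u\in\cU:\Lambda(u)>-c\}$, and let
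\begin{gather*}
\cC_c=\{u\in\cU:u\le v\text{ for some }v\text{ in the closed convex hull of }B_c\},\\
c_*=\sup\{c>0:B_c\text{ is bounded and }\Lambda\le-c\text{ on }\cC_c\setminus B_c\}.
\end{gather*}
A second description is often easier to use. Call $\cC\subset\cU$ \emph{hereditary} if $u\in\cU$, $v\in\cC$ and $u\le v$ imply $u\in\cC$. The \emph{front} of $\cC$ is
\[
\partial\cC=\{u\in\cC:u+\eps\one\notin\cC\text{ for all }\eps>0\}.
\]
Call $\cC$ \emph{$c$-admissible} if it is nonempty, compact, convex and hereditary, and $\Lambda\le-c$ on $\partial\cC$.

\begin{T}\label{t:main}
Suppose that {\rm(A)} holds. Then $R_1=e^{c_*}$. More precisely:

{\rm(1)} $c_*$ is the supremum of those $c>0$ for which a $c$-admissible set exists.

{\rm(2)} If $0<c<c_*$ and $N$ is large enough, then $\E_ze^{c\tau_N}<\infty$ for all $z$, and for fixed $r$ and $s$,
\begin{equation}\label{eq:growth}
\log\E_ze^{c\tau_N}=\sup_{u\in B_c}u\cdot x+o(|x|)\qquad\text{as }|x|\to\infty.
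\end{equation}

{\rm(3)} If $c>c_*$, then for any $N$ and $M$ we have $\E_ze^{c\tau_N}=\infty$ whenever $|r|\le M$ and $|x|$ is large enough.
\end{T}

For $d=1$ the admissible sets are the intervals $[0,y]$ with $\Lambda(y)\le-c$, so $c_*=\kappa_1$. For the repair shop chain $\Lambda(y)=\log\sum_na_ne^{ny}-y$, and we recover \eqref{eq:ZZW}.

The proof rests on two facts. First, for $u\in\cU$ a repair does not increase $e^{u\cdot X}$ on average, so idle time can only raise $\E e^{u\cdot X_t}$. Second, idle time has no effect at a shop with $\phi_i(u)=1$. The first fact turns a finite moment into an admissible set (Proposition \ref{p:nec}). The second turns an admissible set into a Lyapunov function (Proposition \ref{p:suf}). We begin with two lemmas on $\cU$.

\begin{Lemma}\label{l:basic}
{\rm(1)} The set $\cU$ is closed and convex, and $\cU+\eps\one\subset\cU$ for $\eps>0$. Each $\alpha_k$ is nondecreasing, convex and lower semicontinuous. Each $\eta_i$ is concave and continuous, and vanishes where $\phi_i=1$. Hence $\Lambda$ is convex and lower semicontinuous, and $\Lambda(0)=0$.

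{\rm(2)} For $u\in\cU$ put $\gamma_i=e^{u_i}-1$ and $\beta_i=G_{ii}e^{u_i}(1-\phi_i(u))\ge0$. Then
\begin{equation}\label{eq:riesz}
\gamma_j=\sum_i\beta_iQ_{ji},\qquad Q_{ji}\gamma_i\le\gamma_j.
\end{equation}
In particular $v^i(y)\le u$ for $0\le y\le u_i$.
\end{Lemma}

\begin{proof}
(1) The function $\log\phi_i$ is convex and does not increase when $\eps\one$ is added to $u$. The map $a\mapsto-\log\E e^{-aT_k}$ is a concave increasing bijection of $[0,\infty)$. Its inverse, applied to the convex lower semicontinuous function $\log\E e^{u\cdot\xi_k}$, is $\alpha_k$. The function $h_i$ is concave and nondecreasing with $0\le h_i(y)\le y/\E S_i$, hence continuous.

(2) We have $e^{u_i}(1-\phi_i(u))=\gamma_i-(P\gamma)_i$. Applying $G$ gives the identity. The inequality then follows from $Q_{ji}Q_{il}\le Q_{jl}$.
\end{proof}

Applied to one-shop networks, the lemma shows that each $\Lambda_i$ is convex and lower semicontinuous. By (A), $\{\Lambda_i\le0\}$ is a compact interval, and $\kappa_i$ is finite and attained.

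\begin{Lemma}\label{l:min}
Let $c>0$. If $\cC$ is $c$-admissible, then $\cC_c\subset\cC$ and $\Lambda\le-c$ on $\cC\setminus B_c$. Conversely, if $B_c$ is bounded and $\Lambda\le-c$ on $\cC_c\setminus B_c$, then $\cC_c$ is $c$-admissible.
\end{Lemma}

\begin{proof}
The set $O=\{u\in\cU:\Lambda(u)>-c\}$ and its components are relatively open in $\cU$. We claim that every component is unbounded or contains $0$.

In a given component choose $u$ for which $\Gamma=\{i:\phi_i(u)<1\}$ has the fewest elements. If $\Gamma$ is empty, then $u=0$ by \eqref{eq:riesz}. Otherwise let $\pi_{jl}$ be the probability that a machine starting at $j$ first meets $\Gamma\cup\{0\}$ at $l$, where $0$ stands for leaving and time zero is counted. Define $u(a)$, $a\ge0$, by
\[
e^{u_j(a)}=\sum_l\pi_{jl}e^{au_l}.
\]
Then $u(0)=0$, and $\phi_j(u(a))=1$ for $j\notin\Gamma$. Also $u(1)=u$, because $j\mapsto e^{u_j}$ is harmonic for the routing outside $\Gamma\cup\{0\}$. Each $u_j(a)$ is convex in $a$. For $i\in\Gamma$ we have $u_i(a)=au_i$ with $u_i>0$, and $\log\phi_i(u(a))$ is convex in $a$. So $I=\{a\ge0:u(a)\in\cU\}$ is a closed interval containing $[0,1]$, and $\Lambda(u(a))$ is convex on $I$.

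The set of $a\in I$ with $u(a)\notin O$ is therefore an interval which misses $1$. If it misses $[0,1]$, the component contains $0$. Otherwise the component contains $u(a)$ for all $a\in I$ with $a\ge1$. At a finite right endpoint of $I$ we would have $\phi_i=1$ for some $i\in\Gamma$, contrary to the choice of $u$. Thus $I$ is unbounded, and the claim follows.

Now let $\cC$ be $c$-admissible. If $u\in O\cap\cC$, then $u+\eps\one\in\cC$ for some $\eps>0$, so $\cC$ contains a neighbourhood of $u$ in $\cU$. Hence $O\cap\cC$ is open and closed in $O$. It is bounded and contains $0$, so by the claim it equals $B_c$. This gives the first assertion. For the converse, $\cC_c$ is compact, convex and hereditary, and its front does not meet the relatively open set $B_c$.
\end{proof}

We turn to the process. Let $\xi_{k,n}$ be the batches of source $k$ and $T_{k,n}$ its gaps after the first epoch $r_k$. Let $S_{i,n}$ be the repair times of shop $i$ after the first one, $s_i$. Put
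\begin{align*}
\nu_k(t)&=\min\{n\ge0:r_k+T_{k,1}+\dots+T_{k,n}>t\},\\
J_i(t)&=\min\{n\ge0:s_i+S_{i,1}+\dots+S_{i,n}>t\},
\end{align*}
and let $\bar J_i(t)\ge1$ be the value of $J_i(t)$ for $s_i=0$. The arrivals up to time $t$ are $A_k(t)=\sum_{n\le\nu_k(t)}\xi_{k,n}$ and $A(t)=\sum_kA_k(t)$. The number $D_i(t)$ of repairs completed at shop $i$ satisfies $D_i(t)\le J_i(t)\le\bar J_i(t)$. It equals $J_i(t)$ if the shop is never empty in $[0,t]$.

Let $\PP^u$ be the law of the network in which only the routing is changed, to $p_{ij}e^{u_j-u_i}/\phi_i(u)$. Given all batches, gaps and repair times, the history up to time $t$ is determined by boundedly many routing choices. The sum of $u_j-u_i$ over these choices is $u\cdot(X_t-x-A(t))$. Consequently
\begin{equation}\label{eq:tilt}
\E_z\bigl[e^{u\cdot(X_t-x)}Y\bigr]=\E^u_z\Bigl[e^{u\cdot A(t)}\prod_i\phi_i(u)^{D_i(t)}\,Y\Bigr]
\end{equation}
for every $Y\ge0$ which depends on this history and on the sequences of batches, gaps and repair times.

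\begin{Lemma}\label{l:lower}
Let $u\in\cU$ and let $\theta<\Lambda(u)$ be real. For every sufficiently large $M$, and for all $z$ and $t\ge0$,
\[
\E_z\bigl[e^{u\cdot(X_t-x)};H_t\bigr]\ge e^{\theta t-M(1+|r|)},
\]
where $H_t$ is the event that $|X_{t'}-x|\le M(1+t)$ for all $t'\le t$ and $r_k(t)\le\max(r_k,M)$ for all $k$.
\end{Lemma}

\begin{proof}
Choose real $\alpha_k'<\alpha_k(u)$ and $\eta_i'>\eta_i(u)$ with $\sum\alpha_k'-\sum\eta_i'\ge\theta$. The variables $e^{u\cdot\xi_k-\alpha_k'T_k}$ and $\phi_i(u)e^{\eta_i'S_i}$ have means in $(1,\infty]$. Call a batch \emph{moderate} if its size is at most $b$, and a gap or repair time moderate if it lies in $[1/b,b]$. Fix $b$ so large that these means still exceed $1$ when restricted to moderate values.

Let $\Omega_k$ be the event that $\xi_{k,n}$ and $T_{k,n}$ are moderate for all $n\le\nu_k(t)$. On it, $\nu_k(t)\le bt+1$ and $r_k(t)\le\max(r_k,b)$. The products
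\[
\prod_{j\le n}e^{u\cdot\xi_{k,j}-\alpha_k'T_{k,j}}\,1_{\{\xi_{k,j},\,T_{k,j}\text{ moderate}\}}
\]
form a submartingale. After a bounded number of steps it has either vanished or reached the stopping time $\nu_k(t)$, so its mean at that time is at least $1$. Since $\sum_{j\le\nu_k(t)}T_{k,j}=t+r_k(t)-r_k$, we obtain
\[
\E\bigl[e^{u\cdot A_k(t)};\Omega_k\bigr]\ge e^{\alpha_k't-|\alpha_k'|(r_k+b)}.
\]
Let $\Omega_i'$ be the event that $S_{i,n}$ is moderate for all $n\le\bar J_i(t)$. On it, $\bar J_i(t)\le bt+1$ and these repair times have sum at most $t+b$. The same argument gives
\[
\E\bigl[\phi_i(u)^{\bar J_i(t)};\Omega_i'\bigr]\ge e^{-\eta_i'(t+b)}.
\]
For large $M$ the intersection of all the $\Omega_k$ and $\Omega_i'$ lies in $H_t$. Take its indicator for $Y$ in \eqref{eq:tilt}, use $\phi_i(u)^{D_i(t)}\ge\phi_i(u)^{\bar J_i(t)}$, and multiply the estimates by independence.
\end{proof}

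\begin{Pro}\label{p:nec}
Fix $c>0$ and $N$, and let $F(z)=\E_ze^{c\tau_N}\in[1,\infty]$. Let $\cC_F$ be the set of those $u\in\cU$ such that for every $\delta>0$ there is $b>0$ with
\begin{equation}\label{eq:CF}
\log F(z)\ge u\cdot x-\delta|x|-b(1+|r|)\qquad\text{for all }z.
\end{equation}
Then either $\cC_F$ is $c$-admissible, or for every $M$ we have $F(z)=\infty$ whenever $|r|\le M$ and $|x|$ is large enough.
\end{Pro}

\begin{proof}
By its definition $\cC_F$ is closed, convex and hereditary, and contains $0$. The Markov property gives
\begin{equation}\label{eq:markov}
F(z)\ge e^{ct}\,\E_z[F(Z_t);\tau_N>t].
\end{equation}

We first show that $\Lambda\le-c$ on $\partial\cC_F$. Let $u\in\cC_F$ and $-c<\theta<\Lambda(u)$, and take $M$ from Lemma \ref{l:lower}. For $|x|\ge N+1+M$ define $t\ge0$ by $M(1+t)=|x|-N-1$. On $H_t$ we have $\tau_N>t$, $|X_t|\le2|x|$ and $|r(t)|\le|r|+mM$. So \eqref{eq:CF}, \eqref{eq:markov} and the lemma give
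\[
\log F(z)\ge u\cdot x+(c+\theta)t-2\delta|x|-M(1+|r|)-b(1+|r|+mM).
\]
Put $\eps=(c+\theta)/M$, which does not depend on $\delta$. Then $(c+\theta)t$ differs from $\eps|x|$ by a constant. Thus \eqref{eq:CF} holds for $u+\eps\one$, with $2\delta$ and a larger $b$; the remaining values of $x$ are covered by $F\ge1$. Hence $u+\eps\one\in\cC_F$ and $u\notin\partial\cC_F$.

Suppose that $\Lambda\le0$ on $\cC_F$. If $u\in\cC_F$, then by Lemma \ref{l:basic}(2) and heredity, $\Lambda_i(u_i)\le0$ for all $i$. By (A), $\cC_F$ is bounded, and so it is $c$-admissible.

Suppose instead that $\Lambda(u)>\theta>0$ for some $u\in\cC_F$. By the first part and lower semicontinuity, we may add a small multiple of $\one$ and assume that $\min_iu_i>0$. Take any sufficiently large $M$ in Lemma \ref{l:lower}, and let $\mathcal Z$ be the set of states with $\max_kr_k\le M$. Fix $t$ with $\theta t\ge M(1+mM)+1$. Then fix $0<\delta<\min_iu_i$ with $\delta M(1+t)\le1$. The function $f(x)=e^{u\cdot x-\delta|x|}$ tends to infinity with $|x|$, and
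\[
\E_z[f(X_t);H_t]\ge f(x),\qquad z\in\mathcal Z.
\]
Let $C$ be the maximum of $f$ on $\{|x|\le N+M(1+t)\}$, and let $g(z)=(f(x)-C)^+1_{\mathcal Z}(z)$. If $g(z)>0$, then $H_t$ implies $\tau_N>t$ and $Z_t\in\mathcal Z$. Therefore $\E_z[g(Z_t);\tau_N>t]\ge g(z)$ for all $z$. Iterating this, and using \eqref{eq:CF} and \eqref{eq:markov}, we get
\[
F(z)\ge e^{cnt-b(1+mM)}g(z)\qquad\text{for all }n.
\]
So $F=\infty$ wherever $g>0$, which is the second alternative.
\end{proof}

For the next two statements let $c>0$ and let $\cC$ be $c$-admissible. Let $\bar\eta$ be any vector such that
\begin{equation}\label{eq:etabar}
\bar\eta_i\ge\max_{\cC}\eta_i,\qquad \E e^{\bar\eta_iS_i}<\infty.
\end{equation}
By \eqref{eq:h}, the choice $\bar\eta_i=\max_\cC\eta_i$ is allowed. For $u\in\cC$, omitting the argument $u$, put
\[
U_i(t)=e^{-\eta_it}\prod_{n\le J_i(t)}\bigl(\phi_ie^{\eta_iS_{i,n}}\bigr)\cdot\Bigl(1+\sum_{n\le J_i(t)}e^{(\bar\eta_i-\eta_i)S_{i,n}}\Bigr).
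\]
We have $s_i(t)\le s_i$ if $D_i(t)=0$, and $s_i(t)\le S_{i,D_i(t)}$ otherwise. If shop $i$ is never empty in $[0,t]$, then also $s_i(t)-s_i=\sum_{n\le J_i(t)}S_{i,n}-t$. It follows that
\begin{equation}\label{eq:U}
\phi_i^{D_i(t)}e^{\bar\eta_i(s_i(t)-s_i)}\le U_i(t)
\end{equation}
in each of two cases: when shop $i$ is never empty in $[0,t]$, and when $\phi_i=1$, so that $\eta_i=0$.

\begin{Lemma}\label{l:upper}
For every $\eps>0$ there is a constant $C_\eps$ such that for all $u\in\cC$, $z$ and $t\ge0$,
\[
\E_ze^{u\cdot A_k(t)}\le C_\eps e^{(\alpha_k(u)+\eps)t},\qquad \E_zU_i(t)\le C_\eps e^{(-\eta_i(u)+\eps)t}.
\]
\end{Lemma}

\begin{proof}
Every point of $\cC$ lies below a point of $\partial\cC$, so $\alpha_k\le|\bar\eta|$ on $\cC$. We drop the indices $k$ and $i$. Let $g=\E e^{u\cdot\xi}=1/\E e^{-\alpha T}$. By Markov's inequality,
\begin{align*}
\E g^{\nu(t)}&\le1+\sum_{n\ge1}g^n\,\PP(T_1+\dots+T_{n-1}\le t)\\
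&\le1+ge^{(\alpha+\eps)t}\sum_{n\ge0}\Bigl(\frac{\E e^{-(\alpha+\eps)T}}{\E e^{-\alpha T}}\Bigr)^n.
\end{align*}
For $0\le\alpha\le|\bar\eta|$ the ratio is bounded away from $1$ and $g$ is bounded. This proves the first estimate.

The sequence $L_n=\prod_{j\le n}\phi e^{\eta S_j}$ is a nonnegative supermartingale, and $J=J(t)$ is a stopping time. By optional stopping,
\begin{align*}
e^{\eta t}\,\E U(t)&\le1+\sum_{n\ge1}\E\bigl[L_ne^{(\bar\eta-\eta)S_n};J\ge n\bigr]\\
&\le1+\E e^{\bar\eta S}\sum_{n\ge0}\E[L_n;S_1+\dots+S_n\le t]\\
&\le1+\E e^{\bar\eta S}\,e^{\eps t}\sum_{n\ge0}\bigl(\phi\,\E e^{(\eta-\eps)S}\bigr)^n.
\end{align*}
The variables $e^{\eta S}$ and $e^{-\eps S}$ are oppositely monotone in $S$. Hence $\phi\,\E e^{(\eta-\eps)S}\le\phi\,\E e^{\eta S}\,\E e^{-\eps S}\le\E e^{-\eps S}<1$, and the second estimate follows.
\end{proof}

The Lyapunov function will be a smoothed support function of $\cC$. Functions assembled from linear pieces were used for classical Jackson networks in \cite{FMMS,DuW,IT}. Here the heredity of $\cC$ takes care of all the boundary faces at once.

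\begin{Pro}\label{p:suf}
Let $0<q<1$ and $0<c'<qc$. There are $t>0$, $N$ and a function $\Phi$ with $0\le\Phi(x)\le\max_{u\in\cC}u\cdot x$ such that $V(z)=e^{q(\Phi(x)+\bar\eta\cdot s)}$ satisfies
\begin{equation}\label{eq:drift}
\E_zV(Z_t)\le e^{-c't}V(z)\qquad\text{whenever }|x|>N.
\end{equation}
If $\sigma$ is the first of the times $0,t,2t,\dots$ at which $|X|\le N$, then for all $z$,
\begin{equation}\label{eq:mom}
\E_ze^{c'\tau_N}\le\E_z\bigl[e^{c'\sigma}V(Z_\sigma)\bigr]\le V(z).
\end{equation}
\end{Pro}

\begin{proof}
We shall choose first $t$ and then an integer $\ell\ge1$. Put $K=(2d+1)^2\ell^2$, $C_0=\max_{\cC}|u|$, and
\[
\Phi(x)=\max_{u\in\cC}\Bigl[u\cdot(x-\ell\one)-\frac K2\|u\|^2\Bigr].
\]
The stated bounds on $\Phi$ hold because $0\in\cC\subset[0,\infty)^d$. The maximizer $u(x)$ is the projection of $(x-\ell\one)/K$ on $\cC$, so it is Lipschitz with constant $1/K$. Hence
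\begin{equation}\label{eq:Phi}
\Phi(x')-\Phi(x)\le u(x')\cdot(x'-x)\le u(x)\cdot(x'-x)+|x'-x|^2/K.
\end{equation}
Let $N\ge d\ell+KC_0$. The maximizer has two further properties.

(a) \emph{If $|x|>N$, then $u(x)\in\partial\cC$.} Indeed, the derivative of the bracket in the direction $\one$ is $|x|-d\ell-K|u|>0$.

(b) \emph{If $x_i\le\ell$, then $\phi_i(u(x))=1$.} Otherwise $\phi_i<1$, which forces $u_i>0$. A small decrease of $u_i$ keeps $\phi_i<1$ and increases no other $\phi_j$. The new point lies in $\cC$ by heredity, and the bracket is strictly larger there, a contradiction.

Let $|x|>N$, $u=u(x)$ and
\[
Y=\exp\bigl(\Phi(X_t)-\Phi(x)+\bar\eta\cdot(s(t)-s)\bigr).
\]
We need $\E_zY^q\le e^{-c't}$. Let $H$ be the event that $|A(t)|\le\ell$ and $J_i(t)\le\ell$ for all $i$. On $H$ we have $|X_t-x|^2\le K$, and a shop with $x_i>\ell$ is never empty in $[0,t]$. By (b), inequality \eqref{eq:U} holds on $H$ for every shop. Using \eqref{eq:Phi}, \eqref{eq:tilt}, independence, Lemma \ref{l:upper} and (a), we get
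\[
\E_z[Y;H]\le e\,\E_z\Bigl[e^{u\cdot A(t)}\prod_iU_i(t)\Bigr]\le e\,C_\eps^{m+d}e^{(-c+(m+d)\eps)t}.
\]
Take $\eps$ with $q(c-(m+d)\eps)>c'$. By Jensen's inequality we can now fix $t$, independently of $\ell$ and $z$, so that
\[
\E_z[Y^q;H]\le\tfrac12e^{-c't}.
\]

It remains to treat $H^c$. Fix $p\in(q,1)$. Since $0\notin\partial\cC$, the set $\cC$ contains some $\delta\one$ with $\delta>0$. For $v\in\cC$, the point $pv+(1-p)\delta\one$ of $\cC$ lies above $pv'$ for all $v'$ near $v$. By compactness there is a finite set $\mathcal F\subset\cC$ such that every point of $p\cC$ lies below a point of $\mathcal F$. The first inequality of \eqref{eq:Phi} gives
\[
Y^p\le\sum_{v\in\mathcal F}e^{v\cdot A(t)}\cdot\prod_i\Bigl[e^{C_0\bar J_i(t)}\Bigl(\sum_{n\le\bar J_i(t)}e^{\bar\eta_iS_{i,n}}\Bigr)^p\Bigr].
\]
The factors on the right are independent. The mean of the first is bounded by Lemma \ref{l:upper}. The variable $\bar J_i(t)$ has all exponential moments, since $\PP(\bar J_i(t)>n)\le e^{at}(\E e^{-aS_i})^n$ for all $a>0$. So the other factors are integrable, by H\"older's inequality, Wald's identity and \eqref{eq:etabar}. Thus $\E_zY^p$ is bounded uniformly in $z$ and $\ell$.

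Moreover $\sup_z\PP_z(H^c)\to0$ as $\ell\to\infty$, because $|A(t)|$ and $J_i(t)$ are largest when $r$ and $s$ vanish. By H\"older's inequality, $\E_z[Y^q;H^c]\le\frac12e^{-c't}$ for large $\ell$. This proves \eqref{eq:drift}.

Finally, $e^{c'nt}V(Z_{nt})$ stopped at $nt=\sigma$ is a supermartingale. Since $V\ge1$, the time $\sigma$ is finite almost surely, and \eqref{eq:mom} follows from Fatou's lemma and $\tau_N\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (1) follows from Lemma \ref{l:min}, and part (3) from (1) and Proposition \ref{p:nec}. An admissible set stays admissible when $c$ is decreased. So by Lemma \ref{l:min}, $\cC_c$ is $c$-admissible for every $0<c<c_*$.

To prove (2), take $c<c_1<c_2<c_*$ and $q_0\in(c_1/c_2,1)$. Put $\bar\eta_i=\max_{\cC_{c_2}}\eta_i$. Proposition \ref{p:suf}, applied to $\cC_{c_2}$, gives $C$ and $N_0$ such that
\begin{equation}\label{eq:rough}
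\E_ze^{c_1\tau_N}\le e^{C|x|+q_0\bar\eta\cdot s}\qquad\text{for all }z\text{ and }N\ge N_0.
\end{equation}
Fix $N\ge N_0$. Then $F(z)=\E_ze^{c\tau_N}$ is finite for all $z$. Put $W(x)=\sup_{u\in B_c}u\cdot x=\max_{u\in\cC_c}u\cdot x$.

By Proposition \ref{p:nec} and Lemma \ref{l:min}, $\cC_c\subset\cC_F$. Applying \eqref{eq:CF} to the points of a finite $\delta$-net of $\cC_c$, we get $\log F(z)\ge W(x)-2\delta|x|-O(1)$ for every $\delta>0$.

For the upper bound let $0<c'<c$, and take $q\in[q_0,1)$ with $c'<qc$. Since $\cC_c\subset\cC_{c_2}$, we may apply Proposition \ref{p:suf} to $\cC_c$ with the same $\bar\eta$. Call the resulting threshold $N'$. The Markov property at $\sigma$, \eqref{eq:rough} and \eqref{eq:mom} give
\[
\E_ze^{c'\tau_N}\le e^{CN'}\,\E_z\bigl[e^{c'\sigma}V(Z_\sigma)\bigr]\le e^{CN'+W(x)+\bar\eta\cdot s}.
\]
Write $c=(1-\eps)c'+\eps c_1$. By H\"older's inequality and \eqref{eq:rough}, $\log F(z)\le W(x)+\eps C|x|+O(1)$. As $c'\uparrow c$ we have $\eps\to0$, and \eqref{eq:growth} follows. Parts (2) and (3) give $R_1=e^{c_*}$.
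\end{proof}

The bound \eqref{eq:rough} is integrable when the $s_i$ are independent copies of the $S_i$. Together with part (3), this shows that the threshold is still $c_*$ if all the clocks start afresh at time $0$.

Let $\mathcal Y=\{y\in[0,\infty)^d:v^i(y_i)\le y\text{ for all }i\}$.

\begin{Cor}\label{c:bound}
Suppose that {\rm(A)} holds.

{\rm(1)} We have
\begin{equation}\label{eq:pair}
\log R_1\le\max_{y\in\mathcal Y}\,\min_i\,[-\Lambda_i(y_i)]\le\min_i\kappa_i.
\end{equation}

{\rm(2)} $R_1>1$ if and only if $\kappa_i>0$ for all $i$.
\end{Cor}

\begin{proof}
(1) The maximum is attained, and is nonnegative since $0\in\mathcal Y$. Let $\cC$ be $c$-admissible and put $y_i=\max_{u\in\cC}u_i$. By Lemma \ref{l:basic}(2) and heredity, $v^i(y_i)\in\cC$. Hence $y\in\mathcal Y$. Also $v^i(y_i)\in\partial\cC$, so $\Lambda_i(y_i)\le-c$.

(2) Necessity follows from (1). Suppose that $\Lambda_i(y_i)<0$ for all $i$. Then each $S_i$ has an exponential moment. So has each $|\xi_k|$, since $\alpha_k$ is finite at $\frac1d\sum_iv^i(y_i)$, whose coordinates are positive. Therefore $\Lambda(u)=g\cdot u+o(|u|)$ as $u\to0$ in $\cU$, for some vector $g$. By convexity $\sum_jg_jQ_{ji}=\Lambda_i'(0)<0$. By \eqref{eq:riesz}, there is $\delta>0$ such that
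\[
\Lambda(u)=\sum_i\beta_i\Lambda_i'(0)+o(|u|)\le-\delta|u|
\]
near $0$. So $\{u\in\cU:|u|\le\eps\}$ is $\delta\eps$-admissible for small $\eps$.
\end{proof}

\section{The first returning speed for shops in series and for two shops}

We say that the shops are \emph{in series} if $p_{i,i+1}=1$ for $i<d$ and $p_{d0}=1$. Machines may still enter at any shop. In this case
\[
\cU=\mathcal Y=\{u:u_1\ge\dots\ge u_d\ge0\},\qquad v^i(y)=y(e_1+\dots+e_i).
\]

\begin{T}\label{t:series}
Suppose that {\rm(A)} holds.

{\rm(1)} If the shops are in series, or if $d=2$ and the routing is arbitrary, then
\[
\log R_1=\max_{y\in\mathcal Y}\,\min_i\,[-\Lambda_i(y_i)].
\]

{\rm(2)} Let the shops be in series and $0<c<\log R_1$. Put $y_i(c)=\min\{y:\Lambda_i(y)\le-c\}$. Then for large $N$ and fixed $r,s$,
\[
\log\E_ze^{c\tau_N}=\max_i\,y_i(c)(x_1+\dots+x_i)+o(|x|).
\]
\end{T}

\begin{proof}
(1) Let $y\in\mathcal Y$ and $c>0$ satisfy $\Lambda_i(y_i)\le-c$ for all $i$. Then all $y_i>0$. Write $v^i=v^i(y_i)$. By convexity, $\Lambda\le-c$ on the convex hull $\Delta$ of $v^1,\dots,v^d$. In view of \eqref{eq:pair}, it is enough to find a nonempty compact convex hereditary set whose front lies in $\Delta$.

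For shops in series put $u_{d+1}=0$ and
\[
L(u)=\sum_{i=1}^d\frac{u_i-u_{i+1}}{y_i}=\frac{u_1}{y_1}+\sum_{i=2}^d\Bigl(\frac1{y_i}-\frac1{y_{i-1}}\Bigr)u_i.
\]
Since $u=\sum_i(u_i-u_{i+1})v^i/y_i$, the set $\{u\in\cU:L(u)\le1\}$ is the simplex with vertices $0,v^1,\dots,v^d$, and its front is $\Delta$. It is hereditary because $y_1\ge\dots\ge y_d$ makes $L$ nondecreasing.

For $d=2$ put $w=(y_2-v^1_2,\ y_1-v^2_1)\ge0$, so that $w\cdot v^1=w\cdot v^2$. Recall that $u\in\cU$ and $u_i=y_i$ imply $u\ge v^i$. If $w_1,w_2>0$, take $\{u\in\cU:u\le y,\ w\cdot u\le w\cdot v^1\}$. At a point $u$ of the front, either $w\cdot u=w\cdot v^1$, and then $u\in\Delta$, or $u_i=y_i$ for some $i$, and then $u=v^i$. If $w_1=0$, then $v^1=y$ and we take $\{u\in\cU:u\le y\}$. At a point of the front, either $u_1=y_1$ and $u=v^1$, or $u_2=y_2$ and $v^2\le u\le v^1$. In both cases $u\in\Delta$. The case $w_2=0$ is symmetric.

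(2) Form $L$ and $\Delta$ with $y_i=y_i(c)$, which need not be ordered. The connected set $B_c$ avoids $\Delta=\{u\in\cU:L(u)=1\}$, so it lies in the simplex with vertices $0,v^1,\dots,v^d$. It contains $v^i(y)$ for all $y<y_i(c)$. Hence $\sup_{u\in B_c}u\cdot x=\max_iv^i\cdot x$, and we apply \eqref{eq:growth}.
\end{proof}

Formula \eqref{eq:line} is a special case of part (1). When all machines enter at the first shop, the function $\Lambda_i$ of a shop does not depend on its place in the series, and we can compare the different orders. For the delay of the machines, such comparisons go back to \cite{TW}.

\begin{Cor}\label{c:order}
Suppose that {\rm(A)} holds, the shops are in series and all machines enter at the first shop. Let $y_i^*$ be a minimum point of $\Lambda_i$. Then
\[
\max_{y\ge0}\,\min_i\,[-\Lambda_i(y)]\le\log R_1\le\min_i\,\max_{y\ge0}\,[-\Lambda_i(y)].
\]
The upper bound is attained if $y_1^*\ge\dots\ge y_d^*$, and the lower bound if $y_1^*\le\dots\le y_d^*$.
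\end{Cor}

\begin{proof}
Only the last assertion needs an argument. Let $y_1\ge\dots\ge y_d$ attain the maximum in Theorem \ref{t:series}(1). The interval $\{\Lambda_i\le-\log R_1\}$ contains $y_i$ and $y_i^*$. For $i<j$ we have $y_i\ge y_j$ and $y_i^*\le y_j^*$, so the $i$th and $j$th intervals meet. Finitely many intervals which meet pairwise have a common point.
\end{proof}

In the following examples single machines arrive in a Poisson stream of rate $1$ and pass through two shops. Thus $\alpha(y)=e^y-1$ and (A) holds.

\begin{Example}
Let $S_1$ be exponential with rate $\mu=6\log3$, and let $S_2=1/4$. With $w=e^y$,
\[
-\Lambda_1=\mu(1-1/w)-(w-1),\qquad-\Lambda_2=4\log w-(w-1).
\]
The maxima are at $w=\sqrt\mu<3$ and $w=4$, and the two functions agree at $w=3$. Hence $\log R_1=4\log3-2\approx2.394$. This is smaller than both $\kappa_1=(\sqrt\mu-1)^2\approx2.457$ and $\kappa_2=4\log4-3\approx2.545$. If the shops are exchanged, then $\log R_1=(\sqrt\mu-1)^2$.
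\end{Example}

\begin{Example}
Let $\eps>0$ be small. Let $S_1$ have the gamma law with shape $\eps$ and mean $1/2$, and let $S_2=1/(1+\sqrt\eps)$. Then
\begin{align*}
-\Lambda_1(y)&=2\eps(1-e^{-y/\eps})-(e^y-1)\le2\eps-y,\\
-\Lambda_2(y)&=(1+\sqrt\eps)y-(e^y-1)\le\sqrt\eps\,y.
\end{align*}
Taking $y=\eps\log2$ gives $\kappa_1\ge(1-\log2+o(1))\eps$. Also $y_2^*=\log(1+\sqrt\eps)$ and $\kappa_2=(\frac12+o(1))\eps$. In \eqref{eq:line} only $y_2\le y_1\le2\eps$ can give the maximum, so
\[
0<\log R_1\le2\eps^{3/2}.
\]
Since $y_2^*>2\eps\ge y_1^*$, after exchanging the shops we have $\log R_1=\min(\kappa_1,\kappa_2)\ge0.3\,\eps$. So the exchange multiplies $\log R_1$ by a factor which tends to infinity as $\eps\to0$. In particular, $\log R_1$ is not bounded below by any fixed positive multiple of the value of the slowest shop.
\end{Example}

\section{The first returning speed for exponential repair times}

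In this section $S_i$ is exponential with rate $\mu_i$ and all the sources are Poisson. The routing and the batch laws are arbitrary. A batch may feed several shops at once, and its generating function may have a finite radius of convergence. Let $a_b$ be the total rate of batches equal to $b\in\mathbb Z_+^d$. In the notation of Lemma \ref{l:basic}(2),
\[
\alpha(u):=\sum_k\alpha_k(u)=\sum_ba_b(e^{u\cdot b}-1),\qquad
\eta_i(u)=\mu_i(1-\phi_i(u))=\frac{\mu_i}{G_{ii}}\,\frac{\beta_i}{1+\gamma_i}.
\]
Condition (A) now says that every shop receives machines. For $w\ge0$ put
\[
f_i(w)=\sum_ba_b\Bigl(\prod_j(1+wQ_{ji})^{b_j}-1\Bigr)=\sum_{n\ge1}f_{i,n}w^n.
\]

\begin{T}\label{t:exp}
Suppose that the repair times are exponential, the sources are Poisson and every shop receives machines. Then
\[
\log R_1=\min_i\kappa_i=\min_i\,\max_{w\ge0}\Bigl[\frac{\mu_i}{G_{ii}}\,\frac w{1+w}-f_i(w)\Bigr].
\]
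\end{T}

\begin{proof}
The second equality is the substitution $w=e^y-1$. By \eqref{eq:pair} we may assume that $c=\min_i\kappa_i>0$, and we must construct a $c$-admissible set. Each $f_i$ is finite near $0$, and $f_{i,1}>0$. Put
\[
g_i(w)=\sum_{n\ge1}f_{i,n}\bigl(nw^{n+1}+(n-1)w^n\bigr),\qquad w_i=\max\{w:g_i(w)\le c\}>0.
\]
The function $(c+f_i(w))(1+1/w)$ is left continuous. It has derivative $(g_i(w)-c)/w^2$ inside the radius of convergence of $f_i$, and is infinite beyond it. So it is smallest at $w_i$. Since $\kappa_i\ge c$, this gives
\begin{equation}\label{eq:mu}
\frac{\mu_i}{G_{ii}}\ge\bigl(c+f_i(w_i)\bigr)\frac{1+w_i}{w_i}.
\end{equation}

From $Q_{lj}\ge Q_{li}Q_{ij}$ we get $f_{j,n}\ge Q_{ij}^nf_{i,n}$. Hence $g_i(Q_{ij}w_j)\le g_j(w_j)\le c$, that is, $Q_{ij}w_j\le w_i$. Put $y_i=\log(1+w_i)$ and $v^j=v^j(y_j)$. Then $v^j\le y$ and $\alpha(v^j)=f_j(w_j)<\infty$. So $\alpha$ is finite at $\bar v=\frac1d\sum_jv^j$, whose coordinates are positive.

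The function $\chi(a)=ae^a-e^a+1$ is increasing and convex on $[0,\infty)$. Define
\[
\zeta(u)=\sum_ba_b\,\chi(u\cdot b),\qquad\cC=\{u\in\cU:u\le y,\ \zeta(u)\le c\}.
\]
This set is compact, convex and hereditary, and $\alpha$ is finite on it. It contains $\eps\one$ for small $\eps>0$. Let $u\in\partial\cC$, so that $u\ne0$, and put
\[
\omega_j=\frac{\beta_j(1+w_j)}{w_j(1+\gamma_j)},\qquad\omega=\sum_j\omega_j>0.
\]
We claim that
\begin{equation}\label{eq:dom}
u\le\sum_j\omega_jv^j.
\end{equation}
Let $\psi(a)=a^{-1}\log(1+a)$, with $\psi(0)=1$. Then $\psi(a)$ decreases and $(1+a)\psi(a)$ increases. For $0\le Q\le1$ the ratio $(1+a)/(1+aQ)$ is nondecreasing in $a$, and hence so is $(1+a)\psi(aQ)$. Since $\gamma_j\le w_j$ and $Q_{lj}\gamma_j\le\gamma_l$,
\[
\omega_jv^j_l=\beta_jQ_{lj}\,\frac{(1+w_j)\psi(w_jQ_{lj})}{1+\gamma_j}\ge\beta_jQ_{lj}\,\psi(\gamma_jQ_{lj})\ge\beta_jQ_{lj}\,\psi(\gamma_l).
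\]
By \eqref{eq:riesz}, the sum of the last terms over $j$ is $\gamma_l\psi(\gamma_l)=u_l$. This proves \eqref{eq:dom}.

By \eqref{eq:mu}, \eqref{eq:dom} and the convexity and monotonicity of $\alpha$,
\[
\sum_j\eta_j(u)\ge\sum_j\omega_j\bigl(c+\alpha(v^j)\bigr)\ge\omega c+\omega\,\alpha(u/\omega).
\]
In particular $\alpha(u/\omega)<\infty$. The tangent inequality $e^{a/\omega}\ge e^a(1+a/\omega-a)$ gives $\omega(e^{a/\omega}-1)-(e^a-1)\ge(1-\omega)\chi(a)$. Taking $a=u\cdot b$ and summing, we obtain
\[
-\Lambda(u)\ge\omega c+(1-\omega)\zeta(u)=c+(\omega-1)(c-\zeta(u)).
\]
Thus $\Lambda(u)\le-c$, unless $\omega<1$ and $\zeta(u)<c$.

In that remaining case $u\le\omega y$ by \eqref{eq:dom}. Also $\alpha$ is finite at $u+(1-\omega)\bar v$, by convexity. By dominated convergence $\zeta(u+\eps\one)\to\zeta(u)$ as $\eps\downarrow0$. So $u+\eps\one\in\cC$ for small $\eps$, which contradicts $u\in\partial\cC$. Therefore $\cC$ is $c$-admissible.
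\end{proof}

\begin{Example}
Let single machines arrive at shop $j$ at rate $\lambda_j$, and suppose that $\bar\lambda_i=\sum_j\lambda_jG_{ji}$ lies in $(0,\mu_i)$ for all $i$. Then $f_i(w)=w\bar\lambda_i/G_{ii}$, and
\[
\log R_1=\min_i\frac{\bigl(\sqrt{\mu_i}-\sqrt{\bar\lambda_i}\bigr)^2}{G_{ii}}.
\]
This value was found for $d=2$ in \cite{I}. In \cite{IT} it was shown to be an upper bound for every $d$, and to be exact for some classes of routing matrices.
\end{Example}

\end{document}
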